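\documentclass[12pt]{article}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}{Condition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cond}{\stackrel{d}{\rightarrow}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Limit laws for the empirical distribution in Mallows distance:
arbitrary supports and sharp tail conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Samworth and Johnson showed that, for a finitely supported population on the line, the Mallows distance of order $r$ between the empirical distribution and the population has a limit law at the rate $n^{-1/(2r)}$. We prove such a law for every population on $\R^k$, whatever its support, provided that $k<2r$ and $\int_0^\infty t^{r-1}\pr(|X|\geq t)^{1/2}\,dt<\infty$. The restrictions on the dimension and on the size of the tail are both sharp. After centring at the mean, a finite moment of order $2r$ suffices, and this moment condition is also sharp. On the line, for $r>1$, we give an explicit condition on the quantile function that is necessary and sufficient for the formula of Samworth and Johnson to hold.
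\end{abstract}

\section{Introduction and main results}
\label{sec:intro}

When a sample is compared with its population in Mallows (or Wasserstein) distance, holes in the support are expensive, because any surplus of observations on one side of a hole has to be carried across it. This paper concerns the limit law produced by that effect.

\begin{definition}
Let $r\geq1$. For finite Borel measures $\nu,\nu'$ on $\R^k$ with equal mass and finite $r$th moments, put
\[
d_r(\nu,\nu')=\biggl(\inf_\gamma\int|x-y|^r\,d\gamma(x,y)\biggr)^{1/r},
\]
where $|\cdot|$ is the Euclidean norm and $\gamma$ ranges over the couplings of $\nu$ and $\nu'$.
\end{definition}

Let $X,X_1,X_2,\ldots$ be independent with a common distribution $P$, which has support $S\subseteq\R^k$ and a finite $r$th moment. Write $\hat P_n$ for the empirical distribution of $X_1,\ldots,X_n$, and set
\[
T_n=n^{1/2}d_r^r(\hat P_n,P),\qquad H(t)=\pr(|X|\geq t).
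\]
When $k=1$, a \emph{gap} is a bounded component $I$ of $\R\setminus S$. We denote its length by $|I|$, and the value on $I$ of the distribution function $F$ by $q_I$. Theorem~2.6 and Corollary~2.7 of \citet{SJ} state that if $S$ is finite, then
\begin{equation}
\label{eq:SJ}
T_n\cond\sum_{\text{gaps }I}|I|^r\,|B(q_I)|,
\end{equation}
where $B$ is a Brownian bridge.

This was extended to finite metric spaces by \citet{SM}, and to countable ones by \citet{TSM} under a hypothesis which here reads $\sum_x|x|^rP(\{x\})^{1/2}<\infty$. The most general theorem of this type known to us is that of \citet{HKMS}, who express the limit as the supremum of a Gaussian process over the optimal dual potentials. They require a bounded cost, which for $d_r$ means a bounded support. They also require the class of all dual potentials to be Donsker, which confines their results for general Euclidean supports to $k\leq3$. (These three papers also compare distinct populations, which we do not.) For unbounded supports, the case $k=r=1$ was settled by \citet{BGM}, both with and without centring. The centred limit theorems of \citet{BL} and \citet{BGL} hold in every dimension, but their regularity assumptions force the potential to be unique, and the limit of $T_n-\E T_n$ is then zero. See \citet{survey} for a survey, and \citet{BobLed}, \citet{FG} and \citet{DM} for moment bounds.

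We obtain the following results.
\begin{enumerate}
\item Theorem~\ref{thm:main} removes every assumption on the support when $k<2r$. If $\int_0^\infty t^{r-1}H(t)^{1/2}\,dt<\infty$, then $T_n$ converges in distribution. If merely $\E|X|^{2r}<\infty$, then $T_n$ may tend to infinity, but $T_n-\E T_n$ still converges. The first statement fails whenever $k\geq2r$, and Proposition~\ref{prop:sharp} shows that neither bound on the tail can be relaxed.
\item For $r>1$, Theorem~\ref{thm:iff} determines exactly which distributions on the line satisfy (\ref{eq:SJ}) with a finite limit. For integer-valued populations whose hazard function is at least of order $1/t$, the criterion reduces to $t^{2r}H(t)\to0$.
\item In Section~\ref{sec:clusters}, we replace the atoms in (\ref{eq:SJ}) by finitely many clusters, and find the limit of $T_n-\E T_n$ for all $r>1$ in every dimension.
\end{enumerate}

\section{Limiting distributions for an arbitrary support}
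\label{sec:limit}

We write $\nu(f)=\int f\,d\nu$, and let $C$ denote a constant depending only on $k$ and $r$, whose value may change. A pair of Borel functions $f:S\to[-\infty,\infty)$ and $g:S\to(-\infty,\infty]$ is \emph{admissible} if
\begin{equation}
\label{eq:adm}
f(x)\leq g(y)+|x-y|^r\qquad\text{for all }x,y\in S.
\end{equation}
It is \emph{conjugate} if $f(x)=\inf_{y\in S}\{g(y)+|x-y|^r\}$ and $g(y)=\sup_{x\in S}\{f(x)-|x-y|^r\}$. Admissibility is preserved when the same non-decreasing $1$-Lipschitz map is applied to $f$ and $g$.

We rely on two known results. The first is contained in Theorem~5.10 of \citet{Villani}, and the second follows by scaling from Theorem~1 of \citet{FG}.

\begin{lemma}
\label{lem:dual}
For measures $\nu,\nu'$ on $S$ with equal finite mass and finite $r$th moments, $d_r^r(\nu,\nu')$ is the maximum of $\nu(f)-\nu'(g)$ over admissible pairs in $L^1(\nu)\times L^1(\nu')$. The maximum is attained at a conjugate pair, for which equality holds in (\ref{eq:adm}) almost everywhere under an optimal coupling.
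\end{lemma}

\begin{lemma}
\label{lem:FG}
If $k<2r$, then $\E T_n\leq C(\diam S)^r$ for all $n$.
\end{lemma}

To describe the limit, let $G$ be the centred Gaussian process on $L^2(P)$ with $\E\{G(h)G(h')\}=\mathrm{Cov}(h(X),h'(X))$. Define
\[
\cL=\bigl\{h:S\to\R\ :\ |h(x)-h(y)|\leq|x-y|^r\text{ for all }x,y\in S\bigr\},
\]
and let $\cL_M$ consist of those $h\in\cL$ with $|h|\leq M$. Put
\[
Z_M=\sup_{h\in\cL_M}G(h),\qquad Z=\lim_{M\to\infty}Z_M\in[0,\infty],
\]
where suprema of $G$ are taken over countable $L^2(P)$-dense subsets. We consider two conditions on the tail, the second of which implies the first.

\begin{condition}
\label{c:moment}
$\E|X|^{2r}<\infty$.
\end{condition}

\begin{condition}
\label{c:root}
$\int_0^\infty t^{r-1}H(t)^{1/2}\,dt<\infty$.
\end{condition}

Condition~\ref{c:root} is the one under which \citet[Theorem~5.2]{DM} prove that $\E T_n^2$ is bounded for $k<2r$.

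\begin{theorem}
\label{thm:main}
Let $r\geq1$ and $k<2r$.
\begin{enumerate}
\item[(a)] Under Condition~\ref{c:root}, we have $\E T_n\to\E Z<\infty$ and
\[
n^{1/(2r)}d_r(\hat P_n,P)\cond Z^{1/r}.
\]
\item[(b)] Under Condition~\ref{c:moment}, the variables $Z_M-\E Z_M$ converge in $L^1$ to a limit $Z^\circ$ as $M\to\infty$, and
\[
T_n-\E T_n\cond Z^\circ.
\]
\end{enumerate}
\end{theorem}

The proof follows Proposition~\ref{prop:split}, which splits $T_n$ into a supremum over $\cL_M$ and a term that depends only on the distant observations. This second term may be large, but it has small variance.

Our first lemma says that optimal pairs are locally close to $\cL$. Results of this kind with a unique limiting potential appear in \citet{BGL}, and the use of superlinear growth to exclude distant points goes back to \citet{GM}.

\begin{lemma}
\label{lem:stab}
Let $k$ and $r\geq1$ be arbitrary, and suppose that $0\in S$. Given a bounded set $K$ and $\epsilon>0$, there exists $\delta>0$ with the following property. If $\nu$ is a probability measure on $S$ with $d_r(\nu,P)<\delta$, then there are an optimal conjugate pair $(f,g)$ for $(\nu,P)$ and an $h\in\cL$ with $h(0)=0$ such that $|f-h|\leq\epsilon$ and $|g-h|\leq\epsilon$ on $S\cap K$.
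\end{lemma}

\begin{proof}
For $r=1$, a conjugate pair has $f=g\in\cL$, so assume that $r>1$. Let $d_r(\nu_n,P)\to0$, and let $(f_n,g_n)$ be optimal conjugate pairs. It suffices to show that, after adding constants and passing to a subsequence, $f_n$ and $g_n$ converge uniformly on compact subsets of $S$ to the same $h\in\cL$, with $h(0)=0$.

Fix $z\in S$. Each neighbourhood of $(z,z)$ has positive mass under the optimal coupling for all large $n$. Hence there are points $(x_n^z,y_n^z)\to(z,z)$ at which $(f_n,g_n)$ gives equality in (\ref{eq:adm}). Normalise so that $g_n(y_n^0)=0$, and put
\[
h_n(z)=g_n(y_n^z)=f_n(x_n^z)+o(1).
\]
Admissibility gives $\limsup_n|h_n(z)-h_n(w)|\leq|z-w|^r$. Along a subsequence, $h_n$ therefore converges on a countable dense subset of $S$, and hence everywhere on $S$. The limit $h$ lies in $\cL$ and has $h(0)=0$.

We claim that if $y_n\to y$ in $S$, along any further subsequence, then $\limsup g_n(y_n)\leq h(y)$. Otherwise there are $\epsilon'>0$ and, along a subsequence, points $x_n\in S$ with $f_n(x_n)-|x_n-y_n|^r>h(y)+\epsilon'$. For every $z\in S$ it follows that
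\begin{equation}
\label{eq:contra}
h(y)+\epsilon'<h_n(z)+|x_n-y_n^z|^r-|x_n-y_n|^r.
\end{equation}
If $(x_n)$ has a bounded subsequence, the choice $z=y$ gives a contradiction. If not, we may assume that $|x_n|\to\infty$ and $x_n/|x_n|\to\theta$. Take $z=x_m$, with $m$ fixed and so large that $\langle z-y,\theta\rangle>0$. The right-hand side of (\ref{eq:contra}) is then
\[
h_n(z)-r|x_n|^{r-1}\{\langle z-y,\theta\rangle+o(1)\}\to-\infty,
\]
which is again a contradiction. This proves the claim.

The same argument for the conjugate pair $(-g_n,-f_n)$ gives $\liminf f_n(y_n)\geq h(y)$. Since $f_n\leq g_n$ and $h$ is continuous, uniform convergence on compact sets follows.
\end{proof}

Translating if necessary, we assume for the rest of this section that $0\in S$. Let $\alpha_n=n^{1/2}(\hat P_n-P)$. For a Borel set $A$ with $P(A)>0$, write $P_A=P(\,\cdot\mid A)$ and
\begin{align*}
D_n(A)&=n^{1/2}d_r^r\bigl(\hat P_n|_A,\hat P_n(A)P_A\bigr),\\
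J_A(f,g)&=n^{1/2}\bigl\{\hat P_n(f\I_A)-P(g\I_A)\bigr\}.
\end{align*}
Sets of probability zero are omitted from all sums. By Lemma~\ref{lem:dual}, any admissible pair that is bounded on $A$ satisfies
\begin{equation}
\label{eq:cell}
J_A(f,g)\leq D_n(A)+\alpha_n(A)P_A(g).
\end{equation}
Applying this to $(h,h)$ and $(-h,-h)$, we find for bounded $A$ and $h\in\cL$ that
\begin{equation}
\label{eq:cellh}
|\alpha_n(h\I_A)-\alpha_n(A)P_A(h)|\leq D_n(A).
\end{equation}

Given $R>0$, set $K=[-R,R)^k$ and $M=2k^{r/2}R^r$, and define
\[
\tilde P_n=\hat P_n|_{K^c}+\hat P_n(K)P_K,\qquad
V_n=n^{1/2}d_r^r(\tilde P_n,P),\qquad
Z_{n,M}=\sup_{h\in\cL_M}\alpha_n(h).
\]
The supremum is measurable, since $\cL_M$ is separable under locally uniform convergence. Convergence in $d_r$ amounts to weak convergence together with convergence of $r$th moments, so the strong law shows that $d_r(\hat P_n,P)$ and $d_r(\tilde P_n,P)$ tend to zero almost surely. We measure the tail by
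\[
\eta(R)=\sup_{t\geq R}t^rH(t)^{1/2}
\qquad\text{and}\qquad
\omega(R)=\bigl\{\E\bigl(|X|^{2r}\I_{\{|X|\geq R\}}\bigr)\bigr\}^{1/2},
\]
and note that $\eta\leq\omega$.

The next lemma adapts the Efron--Stein argument of \citet{BL}.

\begin{lemma}
\label{lem:var}
Under Condition~\ref{c:moment}, for any $k$ and $r\geq1$, we have $\var V_n\leq C\omega(R)^2$ and $\var T_n\leq C\E|X|^{2r}$.
\end{lemma}

\begin{proof}
Let $\kappa_x$ be $P_K$ if $x\in K$, and the point mass at $x$ otherwise, so that $\tilde P_n=n^{-1}\sum_i\kappa_{X_i}$. By disintegration, an optimal coupling of $\tilde P_n$ and $P$ can be written as $n^{-1}\sum_i\gamma_i$, where $\gamma_i$ has first marginal $\kappa_{X_i}$. The second marginals $\beta_i$ satisfy $n^{-1}\sum_i\beta_i=P$.

Let $V_n^{(i)}$ be obtained by replacing $X_i$ with an independent copy $X_i'$. It equals $V_n$ outside the event $E_i=\{X_i\notin K\}\cup\{X_i'\notin K\}$. On $E_i$, we bound it by using $\kappa_{X_i'}\otimes\beta_i$ in place of $\gamma_i$. With $\phi(x)=(|x|^{2r}-R^{2r})_+$, Jensen's inequality yields
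\[
(V_n^{(i)}-V_n)_+^2\leq\frac Cn\bigl\{R^{2r}\I_{E_i}+\kappa_{X_i'}(\phi)+\beta_i(\phi)\bigr\}.
\]
Sum over $i$ and take expectations. The Efron--Stein inequality \citep[Theorem~3.1]{BLM} gives
\[
\var V_n\leq C\{R^{2r}H(R)+P(\phi)\}=C\omega(R)^2.
\]
The bound for $T_n$ is the same calculation with $R=0$ and $K=\emptyset$.
\end{proof}

Now suppose that $k<2r$ and $\eta(R)<\infty$. Conditioning on which observations fall in $A$ and applying Lemma~\ref{lem:FG} to $P_A$ gives the first of the bounds
\begin{equation}
\label{eq:means}
\E D_n(A)\leq C(\diam A)^rP(A)^{1/2},\qquad\E|\alpha_n(A)|\leq P(A)^{1/2};
\end{equation}
the second comes from the binomial variance. Let $\cQ_s$ be the partition of $\R^k$ into the cubes $s(z+[0,1)^k)$, $z\in\mathbb{Z}^k$, where $R/s$ is a positive integer. As in \citet{DSS} and \citet{FG}, we group cubes into dyadic shells. The shell $2^{j+1}K\setminus2^jK$ contains at most $(2^{j+2}R/s)^k$ cubes and has probability at most $\eta(R)^2(2^jR)^{-2r}$. Applying Cauchy--Schwarz in each shell and summing over $j\geq0$, we get
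\begin{equation}
\label{eq:shell}
\sum_{Q\in\cQ_s,\,Q\not\subseteq K}P(Q)^{1/2}\leq C(R/s)^{k/2}R^{-r}\eta(R).
\end{equation}
The cubes inside $K$ contribute at most $(2R/s)^{k/2}$. Thus, for fixed $R$,
\begin{equation}
\label{eq:fine}
\sup_n\E\sum_{Q\in\cQ_s}D_n(Q)=O(s^{r-k/2})\to0\qquad\text{as }s\to0.
\end{equation}

\begin{lemma}
\label{lem:donsker}
If $k<2r$ and $\eta(R)<\infty$, then $\alpha_n$ converges weakly in $\ell^\infty(\cL_M)$ to a tight version of $G$. Moreover $\var Z_{n,M}\leq2M^2$ and $\E Z_{n,M}\to\E Z_M<\infty$.
\end{lemma}

\begin{proof}
For a finite family $\cQ'\subseteq\cQ_s$, (\ref{eq:cellh}) gives
\[
\sup_{h\in\cL_M}\Bigl|\alpha_n(h)-\sum_{Q\in\cQ'}\alpha_n(Q)P_Q(h)\Bigr|
\leq\sum_{Q\in\cQ_s}D_n(Q)+M\sum_{Q\in\cQ_s\setminus\cQ'}|\alpha_n(Q)|.
\]
By (\ref{eq:means})--(\ref{eq:fine}), choosing first $s$ and then $\cQ'$ makes the expectation of the right-hand side arbitrarily small, uniformly in $n$. The approximating processes lie in a fixed finite-dimensional subspace of $\ell^\infty(\cL_M)$ and are bounded in probability. Hence $\alpha_n$ is asymptotically tight, and weak convergence follows from the multivariate central limit theorem \citep[Theorem~1.5.4]{VW}. In particular, $Z_{n,M}\cond Z_M$.

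Changing one observation changes $Z_{n,M}$ by at most $2Mn^{-1/2}$, so the Efron--Stein inequality gives the variance bound. A tight sequence with bounded variances is bounded in $L^2$, and so the means converge.
\end{proof}

The next proposition is the main step. Its error bound does not depend on the size of $V_n$.

\begin{proposition}
\label{prop:split}
Suppose that $k<2r$ and $\eta(R)<\infty$, and let
\[
\Delta_n=\sum_{Q\in\cQ_R,\,Q\not\subseteq K}\bigl\{D_n(Q)+M|\alpha_n(Q)|\bigr\}.
\]
Then $\E\Delta_n\leq C\eta(R)$, and as $n\to\infty$ with $R$ fixed,
\[
|T_n-Z_{n,M}-V_n|\leq5\Delta_n+o_p(1).
\]
\end{proposition}

\begin{proof}
The bound on $\E\Delta_n$ follows from (\ref{eq:means}) and (\ref{eq:shell}) with $s=R$. Summing (\ref{eq:cell}) over the cubes outside $K$ shows that
\begin{equation}
\label{eq:out}
J_{K^c}(f,g)\leq\Delta_n\quad\text{for every admissible pair with }|f|,|g|\leq M.
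\end{equation}
In particular, $|\alpha_n(h\I_{K^c})|\leq\Delta_n$ for $h\in\cL_M$. Also $M|\alpha_n(K)|=M|\alpha_n(K^c)|\leq\Delta_n$.

Let $\tau(t)=(-M)\vee(t\wedge M)$. An admissible pair $(f,g)$ is the sum of the admissible pairs $(\tau f,\tau g)$ and
\[
(f_0,g_0)=(f-\tau f,\,g-\tau g).
\]
Any $h\in\cL$ with $h(0)=0$ has $|h|\leq M/2$ on $S\cap K$. So if $(f,g)$ is supplied by Lemma~\ref{lem:stab} with $\epsilon\leq M/2$, then $f_0$ and $g_0$ vanish on $S\cap K$.

\medskip\noindent\textbf{(a) Upper bound.}
With probability tending to one, Lemma~\ref{lem:stab} applies to $\nu=\hat P_n$ and supplies $f$, $g$ and $h$. Then
\[
T_n=J_K(f,g)+J_{K^c}(\tau f,\tau g)+J_{K^c}(f_0,g_0).
\]
The second term is at most $\Delta_n$. The third equals $n^{1/2}\{\tilde P_n(f_0)-P(g_0)\}$, which is at most $V_n$. For the first, (\ref{eq:cell}) and (\ref{eq:cellh}) give
\[
J_K(f,g)\leq\alpha_n(h\I_K)+\sum_{Q\in\cQ_s,\,Q\subseteq K}\bigl\{2D_n(Q)+\epsilon|\alpha_n(Q)|\bigr\}.
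\]
Since $\tau h\in\cL_M$ agrees with $h$ on $S\cap K$, we have $\alpha_n(h\I_K)\leq Z_{n,M}+\Delta_n$. By (\ref{eq:means}) and (\ref{eq:fine}), choosing first $s$ and then $\epsilon$ makes the expectation of the sum arbitrarily small, uniformly in $n$. Hence
\[
T_n\leq Z_{n,M}+V_n+2\Delta_n+o_p(1).
\]

\noindent\textbf{(b) Lower bound.}
With probability tending to one, Lemma~\ref{lem:stab} applies to $\nu=\tilde P_n$ with $\epsilon=M/2$. Let $(f,g)$ now denote the pair it supplies. Since $f\leq g$, and $|g|\leq M$ on $S\cap K$,
\begin{equation}
\label{eq:Vlow}
V_n\leq\alpha_n(K)P_K(g)+J_{K^c}(\tau f,\tau g)+J_{K^c}(f_0,g_0)
\leq2\Delta_n+J_{K^c}(f_0,g_0).
\end{equation}
Take any $h\in\cL_M$. We join it to $(f_0,g_0)$ by setting
\[
f_1=f_0-\tau(f_0-h),\qquad g_1=g_0-\tau(g_0-h).
\]
Both functions equal $h$ on $S\cap K$. The map $(a,b)\mapsto a-\tau(a-b)$ is non-decreasing in each argument, and increases by $t$ when $t$ is added to both. As $(f_0,g_0)$ and $(h,h)$ are admissible, so is $(f_1,g_1)$. Furthermore,
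\[
(f_0-h)(x)\leq(g_0-h)(y)+2|x-y|^r,
\]
so $u=\tau(f_0-h)/2$ and $v=\tau(g_0-h)/2$ form an admissible pair to which (\ref{eq:out}) applies. Using $(f_1,g_1)$ in Lemma~\ref{lem:dual}, and then (\ref{eq:out}) and (\ref{eq:Vlow}), we obtain
\begin{align*}
T_n&\geq\alpha_n(h\I_K)+J_{K^c}(f_0,g_0)-2J_{K^c}(u,v)\\
&\geq\{\alpha_n(h)-\Delta_n\}+(V_n-2\Delta_n)-2\Delta_n.
\end{align*}
Taking the supremum over $h\in\cL_M$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with (b). Fix $R$, put $W_n=T_n-Z_{n,M}$, and let primes refer to an independent sample. By Proposition~\ref{prop:split},
\[
\bigl(|W_n-W_n'|-|V_n-V_n'|-5\Delta_n-5\Delta_n'\bigr)_+\to0
\]
in probability. This variable is dominated by $|W_n-W_n'|$, which is bounded in $L^2$ by Lemmas~\ref{lem:var} and~\ref{lem:donsker}, so its mean tends to zero. Lemma~\ref{lem:var} and the bound on $\E\Delta_n$ now give
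\begin{equation}
\label{eq:centred}
\limsup_n\E|W_n-\E W_n|\leq\limsup_n\E|W_n-W_n'|\leq C\omega(R).
\end{equation}
Let $R_1>R$, with corresponding level $M_1$. By Lemma~\ref{lem:donsker}, $(Z_{n,M},Z_{n,M_1})$ converges in distribution to $(Z_M,Z_{M_1})$, and the means converge. Using (\ref{eq:centred}) for both $R$ and $R_1$, Fatou's lemma yields
\[
\E\bigl|(Z_M-\E Z_M)-(Z_{M_1}-\E Z_{M_1})\bigr|\leq C\omega(R).
\]
Since $\omega(R)\to0$, the $L^1$ limit $Z^\circ$ exists. Then (\ref{eq:centred}) and Theorem~3.2 of \citet{Bill} show that $T_n-\E T_n\cond Z^\circ$.

For (a), let $A_0=K$ and $A_j=2^jK\setminus2^{j-1}K$ for $j\geq1$, and put $P_n^\dagger=\sum_{j\geq0}\hat P_n(A_j)P_{A_j}$. Transporting within each shell gives
\[
n^{1/2}d_r^r(\tilde P_n,P_n^\dagger)\leq\sum_{j\geq1}D_n(A_j).
\]
Leaving the common mass of $P_n^\dagger$ and $P$ in place, and using $|x-y|^r\leq2^{r-1}(|x|^r+|y|^r)$ for the rest, gives
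\[
n^{1/2}d_r^r(P_n^\dagger,P)\leq C\sum_{j\geq0}(2^jR)^r|\alpha_n(A_j)|.
\]
By the triangle inequality, (\ref{eq:means}) and $|\alpha_n(A_0)|=|\alpha_n(K^c)|$, it follows that $\E V_n\leq C\lambda(R)$, where
\[
\lambda(R)=\int_{R/2}^\infty t^{r-1}H(t)^{1/2}\,dt.
\]
Also $\eta(R)\leq C\lambda(R)$. By Proposition~\ref{prop:split}, the sequence $W_n$ is tight, and since its variances are bounded, it is bounded in $L^2$. The same proposition therefore gives $\limsup_n\E|W_n|\leq C\lambda(R)$, so that
\[
\limsup_n|\E T_n-\E Z_M|\leq C\lambda(R).
\]
Thus $\E T_n$ is bounded. Letting $R\to\infty$, monotone convergence shows that $\E T_n\to\E Z<\infty$ and $Z^\circ=Z-\E Z$. Part (b) now gives $T_n\cond Z$.
\end{proof}

The conclusion of part (a) fails whenever $k\geq2r$, as the uniform distribution on $[0,1]^k$ shows. At least half of its mass lies at distance $cn^{-1/k}$ or more from any $n$ given points, for a suitable $c>0$, so $\liminf T_n>0$. If $r>1$, then $\cL$ contains only constants and $Z=0$. If $r=1$, then $\E T_n\to\infty$, by the same volume bound when $k\geq3$ and by \citet{AKT} when $k=2$.

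\section{Tail behaviour on the real line}
\label{sec:line}

In this section $k=1$ and $\xi_p=\inf\{x:F(x)\geq p\}$. We couple the Gaussian processes so that $G(\I_{(-\infty,x]})=B(F(x))$. Whether (\ref{eq:SJ}) holds depends on the regularity of the tails as well as their size, and the following condition captures both.

\begin{condition}
\label{c:quant}
The quantiles of $X$ satisfy
\[
\lim_{\delta\searrow0}\,\limsup_{n\to\infty}\ n^{-1/2}\sum_{1\leq j\leq\delta\sqrt n}j\,\bigl(\xi_{(j+1)^2/n}-\xi_{j^2/n}\bigr)^r=0,
\]
and so do the quantiles of $-X$.
\end{condition}

\begin{theorem}
\label{thm:iff}
Let $r>1$, and let $P$ be any distribution on $\R$ with a finite $r$th moment. The series $\sum_I|I|^r|B(q_I)|$ is almost surely finite and
\[
n^{1/(2r)}d_r(\hat P_n,P)\cond\biggl(\,\sum_{\text{gaps }I}|I|^r\,|B(q_I)|\biggr)^{1/r}
\]
if and only if Condition~\ref{c:quant} holds.
\end{theorem}

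Before proving this, we identify the limits in Theorem~\ref{thm:main}.

\begin{lemma}
\label{lem:gaps}
If $r>1$, then $Z=\sum_I|I|^r|B(q_I)|$. If in addition Condition~\ref{c:moment} holds and $0\in S$, then
\[
Z^\circ=\lim_{R\to\infty}\sum_{I\subseteq(-R,R)}|I|^r\bigl\{|B(q_I)|-\E|B(q_I)|\bigr\}\qquad\text{in }L^1.
\]
\end{lemma}

\begin{proof}
Extend $h\in\cL$ linearly across the gaps. The extension is locally Lipschitz, and its derivative, where it exists, vanishes at every non-isolated point of $S$. Hence
\[
h(y)-h(x)=\sum_{I\subseteq(x,y)}t_I|I|^r\qquad(x<y\text{ in }S)
\]
for some numbers $t_I\in[-1,1]$. Conversely, every such choice of numbers gives a member of $\cL$, because $t\mapsto t^r$ is superadditive. If only finitely many $t_I$ are non-zero, then $h$ is bounded and $G(h)=-\sum_It_I|I|^rB(q_I)$. Every bounded $h\in\cL$ is an $L^2(P)$ limit of these functions: first set $t_I=0$ for all $I\not\subseteq(-R,R)$, and then approximate uniformly by keeping finitely many gaps. This proves the formula for $Z$.

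If $0\in S$, the first of these two operations can be performed without changing $h$ on $S\cap K$. It then maps $\cL_M$ into itself, and changes $\alpha_n(h)$ by at most $2\Delta_n$, by (\ref{eq:out}). Lemma~\ref{lem:donsker} and Fatou's lemma give
\[
\E\Bigl|Z_M-\sum_{I\subseteq(-R,R)}|I|^r|B(q_I)|\Bigr|\leq C\eta(R),
\]
which tends to zero under Condition~\ref{c:moment}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
We may take $X_i=\xi_{U_i}$, with $U_1,U_2,\ldots$ independent and uniform on $(0,1)$. The empirical quantile function is then $\hat\xi_p=\xi_{U_{(\lceil np\rceil)}}$. For a continuous non-decreasing function $\phi$, put
\[
T_n[\phi]=n^{1/2}\int_0^1|\phi(\hat\xi_p)-\phi(\xi_p)|^r\,dp.
\]
Since the quantile coupling is optimal on the line, this is the statistic $T_n$ for the distribution of $\phi(X)$.

For $0<\delta<1/2$, let $a$ and $-a'$ be the $\delta^2$-quantiles of $X$ and $-X$ respectively, so that $a\leq a'$ are points of $S$. Let $T_n^-$, $T_n^0$ and $T_n^+$ correspond to the functions $x\wedge a$, $a\vee(x\wedge a')$ and $x\vee a'$. Their increments have a common sign and add up to the increment of the identity. By superadditivity and Minkowski's inequality,
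\begin{equation}
\label{eq:sandwich}
T_n^-+T_n^0+T_n^+\leq T_n\leq\bigl\{(T_n^-)^{1/r}+(T_n^0)^{1/r}+(T_n^+)^{1/r}\bigr\}^r.
\end{equation}
Theorem~\ref{thm:main} and Lemma~\ref{lem:gaps} give
\[
T_n^0\cond Z^{(\delta)}=\sum_{I\subseteq(a,a')}|I|^r|B(q_I)|<\infty,
\]
and $Z^{(\delta)}\nearrow Z$ as $\delta\searrow0$.

\medskip\noindent\textbf{(a) Reduction to the tails.}
We show that $T_n\cond Z$ with $Z$ almost surely finite if and only if
\begin{equation}
\label{eq:tails}
\lim_{\delta\searrow0}\limsup_n\pr(T_n^-+T_n^+>\epsilon)=0\qquad\text{for every }\epsilon>0.
\end{equation}
Under (\ref{eq:tails}), the upper bound in (\ref{eq:sandwich}) shows that $T_n$ is tight. Since $\pr(Z^{(\delta)}>t)\leq\liminf_n\pr(T_n>t)$, the limit $Z$ is finite. Convergence follows by applying Theorem~3.2 of \citet{Bill} to $T_n^{1/r}$ and $(T_n^0)^{1/r}$.

Conversely, the lower bound in (\ref{eq:sandwich}) implies that, for every $t>0$,
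\[
\pr(T_n^-+T_n^+>\epsilon)\leq\pr(T_n>t)+\frac{e^t}{1-e^{-\epsilon}}\,\E\bigl(e^{-T_n^0}-e^{-T_n}\bigr).
\]
If $T_n\cond Z<\infty$, then letting $n\to\infty$, $\delta\searrow0$ and $t\to\infty$ in turn gives (\ref{eq:tails}).

By symmetry, it remains to relate $T_n^-$ to the increments $b_j=\xi_{(j+1)^2/n}-\xi_{j^2/n}$.

\medskip\noindent\textbf{(b) Necessity of Condition~\ref{c:quant}.}
Let $E_j$ be the event that at least $(j+2)^2$ of $U_1,\ldots,U_n$ lie in $(0,j^2/n]$. There is an absolute constant $c>0$ such that $\pr(E_j)\geq c$ for all large $n$ and all $1\leq j\leq\sqrt n/6$. Indeed, any sequence $j=j_n$ in this range has a subsequence that is constant or tends to infinity. In the first case the count has a Poisson limit. In the second it is asymptotically normal, and $(j+2)^2$ exceeds its mean by a bounded number of standard deviations.

Suppose that $1\leq j\leq\delta\sqrt n/3$, so that $(j+2)^2/n\leq\delta^2$. On $E_j$, for $(j+1)^2/n<p\leq(j+2)^2/n$, we have $\hat\xi_p\leq\xi_{j^2/n}$ and $\xi_{(j+1)^2/n}\leq\xi_p\leq a$. Therefore
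\[
T_n^-\geq n^{-1/2}\sum_{1\leq j\leq\delta\sqrt n/3}jb_j^r\,\I_{E_j}.
\]
Let $\Sigma_n$ be the same expression without the indicators. The right-hand side lies in $[0,\Sigma_n]$ and has mean at least $c\Sigma_n$, so $\pr(T_n^-\geq c\Sigma_n/2)\geq c/2$. Thus (\ref{eq:tails}) forces $\lim_{\delta\searrow0}\limsup_n\Sigma_n=0$, as required.

\medskip\noindent\textbf{(c) Sufficiency of Condition~\ref{c:quant}.}
For large $n$ we have $T_n^-\leq2^{r-1}(T_n[\phi_1]+T_n[\phi_2])$, where
\[
\phi_1(x)=x\wedge\xi_{1/n},\qquad\phi_2(x)=\xi_{1/n}\vee(x\wedge a).
\]
The term $j=1$ in Condition~\ref{c:quant} shows that
\[
\epsilon_n=\sup_{m\geq n}m^{-1/(2r)}(\xi_{4/m}-\xi_{1/m})\to0.
\]
Telescoping along $m=4n,4^2n,\ldots$ gives
\begin{equation}
\label{eq:extreme}
\xi_{1/n}-\xi_p\leq C\epsilon_np^{-1/(2r)}\qquad(0<p\leq1/n).
\end{equation}
As $|u-v|^r\leq u^r+v^r$ for $u,v\geq0$, it follows that
\[
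\E T_n[\phi_1]\leq2n^{1/2}\int_0^{1/n}(\xi_{1/n}-\xi_p)^r\,dp\leq C\epsilon_n^r\to0.
\]

To treat $\phi_2$, call $(i^2/n,(i+1)^2/n]\cap(0,1)$ the $i$th cell, for $i\geq0$, and reset $b_j$ to zero unless $1\leq j\leq\delta\sqrt n$. The function $p\mapsto\phi_2(\xi_p)$ increases by at most $b_j$ across the closure of the $j$th cell in $(0,1)$. Fix $p$ in the $i$th cell, and let $L$ be the index of the cell containing $U_{(\lceil np\rceil)}$. Then
\begin{equation}
\label{eq:incr}
|\phi_2(\hat\xi_p)-\phi_2(\xi_p)|\leq\sum_jb_j\I_{\{|L-i|\geq|j-i|\}}.
\end{equation}
Let $t\geq1$ be an integer. If $L\geq i+t$, then a binomial count with mean $(i+t)^2$ is less than $(i+1)^2$. If $L\leq i-t$, then a binomial count with mean $(i-t+1)^2$ exceeds $i^2$. By Chernoff's bound, the probability that a binomial count with mean $\mu$ lies at or beyond $y$, on the side away from $\mu$, is at most
\[
\exp\{-y\log(y/\mu)+y-\mu\}\leq\exp\{-(\sqrt y-\sqrt\mu)^2\}.
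\]
Hence $\pr(|L-i|\geq t)\leq2e^{-(t-1)^2}$. Applying Minkowski's inequality to (\ref{eq:incr}), and then Jensen's inequality, we get
\[
\E|\phi_2(\hat\xi_p)-\phi_2(\xi_p)|^r\leq C\Bigl(\sum_jb_je^{-|j-i|}\Bigr)^r\leq C\sum_jb_j^re^{-|j-i|}.
\]
The $i$th cell has length at most $(2i+1)/n$, so integration over $p$ gives
\[
\E T_n[\phi_2]\leq Cn^{-1/2}\sum_{1\leq j\leq\delta\sqrt n}jb_j^r.
\]
Condition~\ref{c:quant} and Markov's inequality now yield (\ref{eq:tails}).
\end{proof}

\citet{SJ} used the hazard function to interpret the tail conditions of the absolutely continuous case. Its discrete counterpart does the same for Condition~\ref{c:quant}.

\begin{corollary}
\label{cor:hazard}
Let $r>1$, and let $X$ take values in $\{0,1,2,\ldots\}$. Suppose that $\pr(X=y)\geq cH(y)/y$ for some $c>0$ and all integers $y\geq1$. Then $\sum_{y\geq0}|B(F(y))|$ is almost surely finite and is the limit in distribution of $T_n$ if and only if $y^{2r}H(y)\to0$.
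\end{corollary}

\begin{proof}
All gaps have length one, and the lower tail plays no part in Condition~\ref{c:quant}. The $p$-quantile of $-X$ is $-x(p)$, where $x(p)=\max\{y:H(y)\geq p\}$. Moreover, $y^{2r}H(y)\to0$ is equivalent to $p^{1/2}x(p)^r\to0$ as $p\searrow0$. Necessity therefore follows from (\ref{eq:extreme}) applied to $-X$.

For sufficiency, note that $b_j=x(j^2/n)-x((j+1)^2/n)$ counts the integers $y$ with $j^2/n\leq H(y)<(j+1)^2/n$. Each of them has mass at least $cj^2/\{nx(j^2/n)\}$, and all but the largest have combined mass at most $3j/n$. Hence $b_j-1\leq3x(j^2/n)/(cj)$. Since $b_j^r\leq b_j+2^r(b_j-1)_+^r$,
\[
n^{-1/2}\sum_{1\leq j\leq\delta\sqrt n}jb_j^r
\leq\sum_{y:H(y)<4\delta^2}H(y)^{1/2}
+\Bigl(\frac6c\Bigr)^r\sup_{p\leq\delta^2}\{p^{1/2}x(p)^r\}\sum_{j\geq1}j^{-r}.
\]
Both terms tend to zero with $\delta$, because $r>1$.
\end{proof}

For example, if $\pr(X=y)$ is proportional to $y^{-s}$ for $y\geq1$, with $s>r+1$, then the limit law holds exactly when $s>2r+1$. The hypothesis of \citet{TSM} requires $s>2r+2$. The law also holds when $H(y)=y^{-2r}/\log(ey)$ for integers $y\geq1$, although in that case $\E X^{2r}=\infty$.

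Without some regularity of this kind, Conditions~\ref{c:moment} and~\ref{c:root} cannot be weakened. The examples below lie on a line, so they serve in every dimension.

\begin{proposition}
\label{prop:sharp}
Let $r\geq1$, and let $H_0:(0,\infty)\to[0,1]$ be non-increasing.
\begin{enumerate}
\item[(a)] If $\int_0^\infty t^{r-1}H_0(t)^{1/2}\,dt=\infty$, then there is a discrete distribution with a finite $r$th moment and $H\leq H_0$ for which $T_n\to\infty$ in probability.
\item[(b)] If $\int_0^\infty t^{2r-1}H_0(t)\,dt=\infty$, then there is a discrete distribution with a finite $r$th moment and $H\leq H_0$ for which $T_n-c_n$ is not tight for any constants $c_n$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\beta=1$ in (a) and $\beta=2$ in (b). The numbers $\pi_j=H_0(2^j)\wedge4^{-jr}$, $j\geq1$, are positive, decrease to zero, and satisfy $\sum_j(2^{jr}\pi_j^{1/2})^\beta=\infty$. From each non-empty block $\{j:2^{-l-1}<\pi_j\leq2^{-l}\}$, keep only the largest index; this reduces the sum over the block by at most a constant factor. Then keep only even or only odd $l$, so that the sum still diverges. Relabelling the remaining pairs $(2^j,\pi_j)$ as $(x_i,q_i)$, we have $q_1\leq1/4$ and
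\[
x_{i+1}\geq2x_i,\qquad q_{i+1}\leq q_i/2,\qquad x_i^rq_i^{1/2}\leq1,\qquad\sum_i(x_i^rq_i^{1/2})^\beta=\infty.
\]
Let $X$ take the values $x_0=0,x_1,x_2,\ldots$, with $\pr(X\geq x_i)=q_i$ for $i\geq1$. Then $H\leq H_0$ and $\eta\leq1$. The class $\cL$ consists of the functions with $|h(x_i)-h(x_{i-1})|\leq\ell_i$ for all $i$, where $\ell_i=(x_i-x_{i-1})^r\geq2^{-r}x_i^r$.

For (a), Lemma~\ref{lem:dual} gives, for each $m$,
\[
T_n\geq\sum_{i\leq m}\ell_i\bigl|\alpha_n([x_i,\infty))\bigr|\cond\sum_{i\leq m}w_i|\zeta_i|,
\]
where each $\zeta_i$ is standard normal and $w_i=\ell_i\{q_i(1-q_i)\}^{1/2}$. Markov's inequality applied to $\sum_{i\leq m}w_i\I_{\{|\zeta_i|\leq\epsilon\}}$ shows that the limit exceeds $(\epsilon/2)\sum_{i\leq m}w_i$ with probability at least $1-2\pr(|\zeta_1|\leq\epsilon)$. Since $\sum_iw_i=\infty$, this proves (a).

For (b), fix $m$ and use the notation of Proposition~\ref{prop:split} with $R=x_{m+1}$. Put
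\[
Y_n=\sup_{h\in\cL_M}n^{1/2}(\hat P_n-\tilde P_n)(h)
=n^{1/2}\sum_{i\leq m}\ell_i\bigl|(\hat P_n-\tilde P_n)([x_i,\infty))\bigr|.
\]
As $n^{1/2}(\hat P_n-\tilde P_n)(h)=\alpha_n(h\I_K)-\alpha_n(K)P_K(h)$, we have $|Y_n-Z_{n,M}|\leq2\Delta_n$. Now replace every observation in $K$ by a fresh draw from $P_K$, and mark the resulting statistics with a star. The new sample has the same law as the old one, while $V_n$ and $\Delta_n$ are unchanged. Therefore
\[
|Y_n-Y_n^*|\leq|T_n-T_n^*|+14\Delta_n+o_p(1),\qquad\E\Delta_n\leq C.
\]
By the central limit theorem, applied conditionally on the number of observations in $K$, the pair $(Y_n,Y_n^*)$ converges to independent copies $(Y,Y^*)$ of
\[
P(K)^{1/2}\sum_{i\leq m}\ell_i|B(q_i')|,\qquad q_i'=\frac{q_i-q_{m+1}}{1-q_{m+1}}.
\]
If $T_n-c_n$ were tight, the laws of $Y-Y^*$ would consequently be tight as $m$ varies.

Write $Y=\sum_{i\leq m}w_i'|\zeta_i'|$ with standardised normal variables $\zeta_i'$, and let $\sigma^2=\sum_{i\leq m}(w_i')^2$. Since $q_i/2\leq q_i'\leq1/4$, we have $\sigma\to\infty$ as $m\to\infty$. The absolute values of two centred jointly normal variables have non-negative covariance, so $\var Y\geq(1-2/\pi)\sigma^2$. Since $q_{i+1}'\leq q_i'/2$, the correlation of $\zeta_i'$ and $\zeta_j'$ lies in $[0,2^{-|i-j|/2}]$, and the correlation matrix has bounded operator norm. Thus $Y$ is a $C\sigma$-Lipschitz function of a standard normal vector, and Gaussian concentration gives $\E(Y-Y^*)^4\leq C\sigma^4$. By the Paley--Zygmund inequality, $\pr(|Y-Y^*|>\sigma/2)$ is bounded away from zero. This contradicts tightness.
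\end{proof}

\section{Application to clustered populations}
\label{sec:clusters}

For the quadratic distance, Theorem~\ref{thm:main} requires $k\leq3$. However, Lemmas~\ref{lem:stab} and~\ref{lem:var} and inequality (\ref{eq:cell}) hold in all dimensions. They show that a population made up of separated clusters has the fluctuations of a discrete one, even when transport within the clusters dominates the mean.

\begin{theorem}
\label{thm:clusters}
Let $r>1$, and let $k$ be arbitrary. Suppose that $S$ is the union of $m\geq2$ disjoint non-empty compact sets $S_1,\ldots,S_m$, in each of which any two points can be joined by a rectifiable path. Put $\ell_{ij}=\mathrm{dist}(S_i,S_j)^r$. Then $T_n-\E T_n\cond Z-\E Z$, and
\[
Z=\max\biggl\{\sum_{j=1}^mu_jG(\I_{S_j})\ :\ u_i-u_j\leq\ell_{ij}\text{ for all }i,j\biggr\}.
\]
\end{theorem}

\begin{proof}
Since $r>1$, members of $\cL$ are constant along rectifiable paths, and so on each $S_j$. This gives the formula for $Z$. By the multivariate central limit theorem, $Y_n=\max_{h\in\cL}\alpha_n(h)$ converges in distribution to $Z$, and it is bounded in $L^2$. Put $D_n=\sum_jD_n(S_j)$ and $N_n=\sum_j|\alpha_n(S_j)|=O_p(1)$.

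Fix $\epsilon>0$ so small that $\theta=2\epsilon/\min_{i\neq j}\ell_{ij}<1$. Lemma~\ref{lem:stab} and (\ref{eq:cell}) show that, with probability tending to one,
\[
T_n\leq D_n+Y_n+\epsilon N_n.
\]
Next apply Lemma~\ref{lem:stab} to each $P_{S_j}$, with the origin moved into $S_j$. With probability tending to one, there are optimal conjugate pairs $(f_j,g_j)$ on $S_j$ for $(\hat P_n(\,\cdot\mid S_j),P_{S_j})$ with $|f_j|,|g_j|\leq\epsilon$. Let $h$ attain $Y_n$. By the choice of $\theta$, the pair that equals $(f_j+(1-\theta)h,\,g_j+(1-\theta)h)$ on $S_j$ is admissible on $S$. Hence
\[
T_n\geq D_n+(1-\theta)Y_n-\epsilon N_n.
\]
As $\epsilon$ is arbitrary, $T_n=D_n+Y_n+o_p(1)$.

By Lemma~\ref{lem:dual}, $D_n$ is the maximum of $n^{-1/2}\sum_i\phi(X_i)$ over the functions $\phi$ that equal $f_j-P_{S_j}(g_j)$ on each $S_j$, for some conjugate pair $(f_j,g_j)$ on $S_j$. All these functions are bounded by $(\diam S)^r$, and with probability tending to one the maximum is attained at one bounded by $2\epsilon$. If $\phi$ attains the maximum, replacing one observation lowers $D_n$ by at most $2n^{-1/2}\sup|\phi|$. The Efron--Stein inequality gives $\var D_n\leq16\epsilon^2+o(1)$, so $\var D_n\to0$.

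Finally, $T_n-D_n-Y_n$ tends to zero in probability and has bounded variance, by Lemma~\ref{lem:var}. Its mean therefore tends to zero, and $T_n-\E T_n=Y_n-\E Y_n+o_p(1)$.
\end{proof}

We have not determined the behaviour of $T_n-\E T_n$ for general supports when $k\geq2r$, nor an analogue of Condition~\ref{c:quant} for $k\geq2$.

\end{document}
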